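# THE NUMBER OF SUBPROBLEMS IN QUADRATIC FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $f(x)/g(x)$ over a polyhedron given by $m$ inequalities in $n$ variables. Here $f$ is a strictly concave quadratic, nonnegative at some feasible point, and $g$ is a convex quadratic, positive on the polyhedron. Ibaraki, Ishii, Iwase, Hasegawa and Mine proved that finitely many subproblems with objective $f-\xi g$ yield the exact optimum, by bounding how often a basis can recur.

We modify their Algorithm B so that $O(\log nL+\log\kappa)$ subproblems suffice for $L$-bit integer data, and $O(n(m+n)\log n+\log\kappa)$ for arbitrary real data. The number $\kappa$ is at most the unconstrained maximum of $f$ divided by the value of $f$ at the optimum. The term $\log\kappa$ can be removed if $g\ge0$ on $\mathbb R^n$, or if $g>0$ wherever $f\ge0$. For $\kappa\le2^L$, a deterministic algorithm that sees the constraints only through such subproblems needs $\Omega(\log L+\log\kappa)$ of them in the worst case. The original Algorithm B may need $\Omega(L/\log L)$ even when $\kappa=1$. We also sharpen the recurrence bound in terms of the generalized eigenvalues of the two Hessians.

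## 1. Introduction

The problem treated in this paper is

$$QF:\quad \text{maximize } f(x)/g(x)\quad\text{subject to } x\in S=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1.1}$$

$$f(x)=\tfrac12x^tCx+r^tx+s,\qquad g(x)=\tfrac12x^tDx+p^tx+q.$$

The matrix $A$ has rows $a_1^t,\dots,a_m^t$. The matrices $C$ and $D$ are symmetric, $C$ is negative definite and $D$ is positive semidefinite. As in [6], we assume

$$g>0\text{ on }S,\qquad f(x)\ge0\text{ for some }x\in S.\tag{1.2}$$

For $\xi\ge0$, the quadratic program

$$Q(\xi):\quad\text{maximize } f(x)-\xi g(x)\quad\text{subject to }x\in S\tag{1.3}$$

has a unique solution $x(\xi)$. Its value $z(\xi)$ is convex and strictly decreasing, and its zero $\xi^0$ is the optimal value of $QF$ [4, 7]. We write $x^0=x(\xi^0)$.

Ibaraki, Ishii, Iwase, Hasegawa and Mine [6] gave two exact methods. Algorithm A follows $x(\xi)$ from basis to basis. Algorithm B moves to the end of the interval of the current basis and then takes a Dinkelbach step. Refining work of Ritter [11], they showed that a basis with $k$ active constraints is feasible on at most

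$$N(k)=1+k\left\lfloor\frac{n-k+1}2\right\rfloor+(m-k)\left\lfloor\frac{n-k}2\right\rfloor\tag{1.4}$$

intervals. Hence both methods are finite, with an iteration bound that is exponential in the dimensions.

Chandrasekaran and Tamir [2] later proved that the exact optimum, an algebraic number, can be found in polynomial time. For $L$-bit data, bisection combined with root separation bounds the number of subproblems by a quantity polynomial in $n$ and linear in $L$. Schaible [12] proved superlinear convergence of Dinkelbach's method, and Ibaraki [5] studied its combinations with bisection. Iteration bounds depending only on the dimension are known for linear ratios over 0-1 vectors [3, 10]. The recent strongly polynomial algorithms for linear programming (see [8]) work directly on the constraint data and do not address the number of problems $Q(\xi)$ that must be solved.

We determine that number. Throughout, $n,L\ge2$, and *$L$-bit data* are integers of absolute value at most $2^L$. Put $f^*=\max_{\mathbb R^n}f$ and $\gamma=\max\{0,-\inf_{\mathbb R^n}g\}\in[0,\infty]$, and define

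$$\kappa=\min\left\{\frac{f^*}{f(x^0)},\ 1+\frac{\gamma}{g(x^0)}\right\},\tag{1.5}$$

with $\kappa=1$ if $\xi^0=0$. Thus $1\le\kappa<\infty$. If $g\ge0$ on $\mathbb R^n$, as for a variance or a sum of squares, then $\kappa=1$.

The main result, Theorem 5.2, is that a modification of Algorithm B solves every $QF$ exactly with

$$O(\log nL+\log\kappa)\quad\text{subproblems for $L$-bit data,}$$

$$O(n(m+n)\log n+\log\kappa)\quad\text{subproblems for real data.}$$

No nondegeneracy is assumed. For bounded $\kappa$, the dependence on $L$ falls from linear to logarithmic.

Section 6 shows that both $\log L$ and $\log\kappa$ are necessary, for $\kappa\le2^L$, if a deterministic algorithm learns about $S$ only through the subproblems. It also shows that Algorithm B itself does not achieve the bound. Section 3 improves (1.4) and gives a class of pairs $C,D$ for which the new bound is exact.

As in [6], we count subproblems and allow exact real arithmetic, including the solution of polynomial equations in one variable. We do not bound the work inside a subproblem.

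## 2. Bases and probes

We identify a *basis* with a set $J$ of constraints whose rows $A_J$ are linearly independent. Put $H(\xi)=\xi D-C$, which is positive definite for $\xi\ge0$. The system

$$H(\xi)x+A_J^tu=r-\xi p,\qquad A_Jx=b_J\tag{2.1}$$

has a unique solution $x_J(\xi),u_J(\xi)$. (Our multipliers have the sign opposite to that in [6].) The function $z_J(\xi)=f(x_J(\xi))-\xi g(x_J(\xi))$ is rational, and $z_J'=-g(x_J)$.

The basis is *feasible* at $\xi$ if the multipliers $u_J(\xi)$ and the slacks $b_j-a_j^tx_J(\xi)$, $j\notin J$, are nonnegative. In that case $x_J(\xi)=x(\xi)$. By the Kuhn-Tucker and Carathéodory theorems, every $\xi\ge0$ has a feasible basis.

A *probe* at $\xi$ solves $Q(\xi)$. It returns the constraints of some feasible basis $J$, together with the maximal interval $[\xi^-,\xi^+]$ of nonnegative numbers that contains $\xi$ and on which $J$ is feasible. We allow $\xi^-=\xi^+$ and $\xi^+=\infty$. This is Step B2 of [6], with both ends of the interval computed. After the probe, $x(\cdot)$ and $z(\cdot)$ are known on the interval.

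Call a number *critical* if it is $\xi^0$, a finite right end $\xi^+$, or a positive left end $\xi^-$. The *norm* of a polynomial is the sum of the absolute values of its coefficients. Let $w$ be the vector of all $O(n(m+n))$ data of $QF$.

**Lemma 2.1.** (i) Each critical number is a zero of $P(w,\cdot)$ for some integer polynomial $P$ of total degree $O(n)$ and norm $2^{O(n\log n)}$ such that $P(w,\cdot)\not\equiv0$.

(ii) For $L$-bit data there is $\Lambda=O(n^2(L+\log n))$ such that all positive critical numbers lie in $[2^{-\Lambda},2^\Lambda]$, and distinct ones differ by at least $2^{-\Lambda}$.

*Proof.* System (2.1) has order at most $2n$. Let $\Delta$ be its determinant. By Cramer's rule, $\Delta$ times a multiplier or slack is an integer polynomial in $(w,\xi)$ of the stated degree and norm. So is $2\Delta^2z_J$.

At a critical end of an interval, some multiplier or slack vanishes and is negative at points arbitrarily close by. If $J$ is feasible at $\xi^0$, then $z_J(\xi^0)=0$ and $z_J'(\xi^0)<0$. In both cases the corresponding polynomial is not identically zero in $\xi$. This proves (i).

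For $L$-bit data these polynomials in $\xi$ have integer coefficients and norm $2^{O(n(L+\log n))}$. Cauchy's bound gives the range in (ii). By Mahler's inequality [9], applied to the squarefree part, distinct zeros of a nonzero integer polynomial of degree $d$ and norm $M$ differ by at least $d^{-(d+2)/2}M^{1-d}$. Apply this to the product of two of our polynomials. Q.E.D.

## 3. Appearances of a basis in Algorithm A

Let $n_1,\dots,n_\nu$ be the multiplicities of the distinct eigenvalues of $-C^{-1}D$. Define

$$d_k=\sum_{i=1}^{\nu}\min\{n_i,k+1\}-k.\tag{3.1}$$

Then $d_k\le n-k$. Also $d_k\le\rho+1$, where $\rho=n-\max_i n_i\le\operatorname{rank}D$.

**Lemma 3.1.** Let $J$ be a basis of size $k$. On $[0,\infty)$, each slack has the sign of a polynomial of degree at most $d_k$. Each multiplier has the sign of a polynomial of degree at most $d_{k-1}$.

*Proof.* After a linear change of variables, $C=-I$. Take an orthonormal basis $v_1,\dots,v_{n-k}$ of $\ker A_J$ that diagonalizes the restriction of the form $D$, with eigenvalues $\mu_i\ge0$. Multiplying (2.1) by $v_i^t$ gives

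$$x_J(\xi)=x_J(0)-\sum_i\frac{\xi}{1+\mu_i\xi}\,\bigl(v_i^t\nabla g(x_J(0))\bigr)v_i .$$

Multiply a slack by $\prod(1+\mu\xi)$, taken over the distinct values $\mu$ among the $\mu_i$. The result is a polynomial whose degree is at most the number of these values.

An eigenspace of $D$ of dimension $n_i$ meets $\ker A_J$ in dimension at least $n_i-k$, and the intersection lies in one eigenspace of the restricted form. The number of distinct values is therefore at most

$$n-k-\sum_i\max\{0,n_i-k-1\}=d_k.$$

Next let $j\in J$, $J'=J\setminus\{j\}$ and $v=x_{J'}-x_J$. Subtract the two systems (2.1) and multiply by $v^t$. With $u_j$ denoting the $j$-th multiplier of $J$, we get

$$v^tH(\xi)v=u_j\,(a_j^tx_{J'}-b_j).$$

If $v\ne0$, the two factors on the right have the same sign. If $v=0$, both vanish, because the rows of $A_J$ are independent. So $u_j$ has the sign opposite to that of a slack of $J'$, and the first part applies. Q.E.D.

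**Theorem 3.2.** The set of $\xi\ge0$ at which a basis of size $k$ is feasible consists of at most

$$N^*(k)=1+k\lfloor d_{k-1}/2\rfloor+(m-k)\lfloor d_k/2\rfloor\tag{3.2}$$

intervals. Moreover $N^*(k)\le N(k)$ and $N^*(k)\le1+m\lfloor(\rho+1)/2\rfloor$.

*Proof.* Each gap between consecutive intervals contains an open interval on which one of the $m$ polynomials of Lemma 3.1 is negative, and at both ends of which it vanishes. A polynomial of degree $d$ has at most $\lfloor d/2\rfloor$ such intervals, since an end shared by two of them is a multiple zero. Summing gives (3.2). The two comparisons follow from the bounds on $d_k$. Q.E.D.

If $D$ is a multiple of $C$, then $\rho=0$ and no basis recurs. This contains Theorem 4.1 of [6], where $D=0$. For $D$ of bounded rank the bound is $O(m)$, whereas (1.4) can be of order $mn$.

**Theorem 3.3.** Let $D$ be positive definite, and let $-C^{-1}D$ have at most one multiple eigenvalue. For every $m$ and $k\le\min\{m,n\}$, there are $A,b,r,p,s,q$ satisfying (1.2) for which a basis of size $k$ appears $N^*(k)$ times in Algorithm A.

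*Proof.* Take $C=-I$ and $D=\operatorname{diag}(\mu_1,\dots,\mu_n)$, with the multiple eigenvalue listed first. By (3.1), the set $\{\mu_{k+1},\dots,\mu_n\}$ has $d_k$ elements. Its union with $\{\mu_i\}$ has $d_{k-1}$ elements for each $i\le k$.

Put $\omega_\mu(\xi)=\xi/(1+\mu\xi)$. For $d$ distinct values of $\mu$, the functions $1$ and $\omega_\mu$ are independent. They therefore span all quotients $P(\xi)/\prod(1+\mu\xi)$ with $\deg P\le d$.

Write $x=(x',x'')$ with $x'\in\mathbb R^k$, and split $H$ into diagonal blocks $H',H''$ accordingly. Use the constraints

$$x'+\varepsilon Ux''\le0,\qquad \varepsilon Vx''\le b'',$$

and let $J$ consist of the first $k$. Choose $r,p$ so that $r-\xi p=(c(\xi),\varepsilon^{-1}\xi\mathbf 1)$, where $c_i(\xi)=\alpha_i(1+\mu_i\xi)+\beta_i\xi$. With $y=\varepsilon x''$, system (2.1) becomes

$$u=c+H'Uy,\qquad H''y+\varepsilon^2U^tu=\xi\mathbf 1 .$$

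As $\varepsilon\to0$ we have $y_j\to\omega_{\mu_j}$. Thus $u_i/(1+\mu_i\xi)$ and the slacks tend, respectively, to

$$\alpha_i+\beta_i\omega_{\mu_i}+\sum_{j>k}U_{ij}\omega_{\mu_j},\qquad b''_i-\sum_{j>k}V_{ij}\omega_{\mu_j}.$$

The numerators of these limits can be any polynomials of degree at most $d_{k-1}$ and $d_k$. Choose them to be negative on exactly $\lfloor d_{k-1}/2\rfloor$ and $\lfloor d_k/2\rfloor$ intervals, all having disjoint closures inside $(0,1)$.

There are then $N^*(k)$ points of $(0,1)$ at which all the limits are positive, separated by points at which one is negative. These signs persist for small $\varepsilon$. At a point of the first kind, $J$ is the only feasible basis. Finally, take $q$ so large that $g>0$ everywhere, and $s$ so large that $\xi^0>1$. Q.E.D.

In particular, (1.4) is attained when all eigenvalues are positive and simple. It cannot be lowered as a function of $n,m,k$ alone. To obtain a small iteration count, we turn to Algorithm B.

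## 4. Dinkelbach's method and a further modification

The function $z$ is only piecewise analytic, and its second derivative may jump at every change of basis. We show that Dinkelbach's step nevertheless converges quadratically, with a constant that depends only on $\kappa$. The first lemma is a version of the known monotonicity of proximal steps in the step size, and the argument is the standard one (cf. [1, Theorem 10.9]).

**Lemma 4.1.** Let $F$ be convex and differentiable, and let $G$ be a quadratic that is nonnegative on $\mathbb R^n$. Let $0<\theta<\theta'$, and let $x$ and $x'$ minimize $F+\theta G$ and $F+\theta'G$ over $S$. Then

$$(\theta/\theta')^2G(x)\le G(x')\le G(x).$$

*Proof.* The function $G$ is the squared length of an affine map. Let $v,v'$ be the values of this map at $x,x'$. Optimality gives

$$\nabla F(x)^t(x'-x)+2\theta\, v^t(v'-v)\ge0,\qquad \nabla F(x')^t(x-x')+2\theta'\,v'^t(v-v')\ge0 .$$

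Adding these and using the monotonicity of $\nabla F$, we get $(\theta'v'-\theta v)^t(v'-v)\le0$. By the Cauchy-Schwarz inequality,

$$(\theta'\|v'\|-\theta\|v\|)(\|v'\|-\|v\|)\le0 .$$

So $\|v'\|$ lies between $(\theta/\theta')\|v\|$ and $\|v\|$. Q.E.D.

**Lemma 4.2.** Let $0<\xi<\xi^0$ and $\hat\xi=f(x(\xi))/g(x(\xi))$. Put $\delta=1-\xi/\xi^0$ and $\hat\delta=1-\hat\xi/\xi^0$. Then

$$0\le\hat\delta\le2\kappa\delta^2 .\tag{4.1}$$

*Proof.* Write $f,g$ for the values at $x(\xi)$, and $f^0,g^0$ for those at $x^0$. Clearly $\hat\xi\le\xi^0$. We have $\hat\xi=\xi+z(\xi)/g$ and $z(\xi)\ge f^0-\xi g^0=(\xi^0-\xi)g^0$. This gives Schaible's inequality [12],

$$\hat\delta\le\delta\,(1-g^0/g).$$

It remains to prove $1-g^0/g\le2\kappa\delta$.

Suppose first that $\kappa=1+\gamma/g^0$. Apply Lemma 4.1 to the functions $F=-f$ and $G=g+\gamma$, with $\theta=\xi$ and $\theta'=\xi^0$. It gives

$$(1-\delta)^2(g+\gamma)\le g^0+\gamma\le g+\gamma .$$

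Hence $0\le g-g^0\le2\delta(g+\gamma)\le2\kappa\delta g$.

Suppose next that $\kappa=f^*/f^0$. Apply the lemma to the functions $F=g$ and $G=f^*-f$, with $\theta=1/\xi^0$ and $\theta'=1/\xi$. It gives

$$(1-\delta)^2(f^*-f^0)\le f^*-f\le f^*-f^0 ,$$

so $0\le f-f^0\le2\delta(\kappa-1)f^0$. Optimality of $x(\xi)$ gives $\xi(g-g^0)\le f-f^0$. Also $\xi g=(1-\delta)\xi^0g\ge(1-\delta)f\ge(1-\delta)f^0$. Therefore

$$1-\frac{g^0}g\le\frac{2\delta(\kappa-1)}{1-\delta}.$$

This is at most $2\kappa\delta$ if $\delta\le1/\kappa$. If $\delta>1/\kappa$, the required inequality is trivial. Q.E.D.

To reach the region where (4.1) is effective, we bisect on a logarithmic scale. Ye [13] used this combination with Newton's method for a class of smooth equations.

The algorithm keeps a lower bound $l$ and an upper bound $h$ for $\xi^0$. After every probe it applies the following rule, whose cases are recognized from the signs of $z_J$ at the ends of the interval:

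- If $\xi^+<\xi^0$, set $l\leftarrow\xi^+$.
- If $\xi^->\xi^0$, set $h\leftarrow\xi^-$.
- Otherwise go to C4.

**Algorithm C**

C1: Set $l\leftarrow0$ and $h\leftarrow\infty$. Probe at $0$.

C2: Probe at $f(x(l))/g(x(l))$.

C3: Probe at $\max\{2,l^2\}$ if $h=\infty$, and at $\sqrt{lh}$ otherwise. Return to C2.

C4: Find the zero of $z_J$ in $[\xi^-,\xi^+]$. Output it as $\xi^0$, together with $x^0=x_J(\xi^0)$.

**Remark 4.1.** Deleting C3 gives Algorithm B. The algorithm needs to know neither $\kappa$ nor $L$. An empty $S$ would be detected in C1.

**Remark 4.2.** A probe may return any feasible basis, even one whose interval is a single point. The analysis uses only that $l$ and $h$ move at least as far as the probed point and land on critical numbers.

## 5. Number of iterations of Algorithm C

Call positive numbers $t_1,t_2,\dots$ a *chain* if $t_1\le1/2$ and $t_{i+1}\le t_i^2$. For real data there is no root separation bound. In its place we show that few real parameters cannot produce a long chain.

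The pigeonhole argument is a multiplicative form of Goemans's lemma on geometrically decreasing sums [10]. A related count, for products of minors, is used in OpenAI's strongly polynomial algorithm for linear programming, as described in [8, Section 4.2].

**Lemma 5.1.** Let $w\in\mathbb R^M$, and let $e\ge2$ be an integer. Suppose that each term of a chain is a zero of some $P(w,\cdot)\not\equiv0$, where $P$ is an integer polynomial of total degree at most $e$ and norm at most $2^e$. Then the chain has $O(M\log e)$ terms.

*Proof.* Discarding $O(\log e)$ initial terms, we may assume that every term $t$ satisfies $t\le e^{-2}$.

In the equation $\sum_jP_j(w)t^j=0$, at least two summands are nonzero. The largest in absolute value is at most $e$ times the second largest. If $j<j'$ are the indices of these two, then

$$e^{-1}t^{j'-j}\le|P_j(w)/P_{j'}(w)|\le e\,t^{j'-j}.$$

Raise $P_j$ and $P_{j'}$ to the power $\lceil e/(j'-j)\rceil$. We obtain integer polynomials $F,G$ of degree at most $e^2$ and norm at most $2^{e^2}$, with

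$$t^{5e/2}\le|F(w)/G(w)|\le t^{e/2}.$$

Keep every fourth term of the chain, and let $T$ be the number kept. Each is at most the sixteenth power of its predecessor. So the corresponding ratios $|F_i(w)/G_i(w)|$ again form a chain.

Put $\lambda_i=\log_2|G_i(w)/F_i(w)|$. Since $\lambda_1\ge1$ and $\lambda_{i+1}\ge2\lambda_i$, we have $\lambda_i\ge1+\sum_{j<i}\lambda_j$. Consequently the $2^T$ polynomials

$$E_I=\prod_{i\in I}F_i\prod_{i\notin I}G_i,\qquad I\subseteq\{1,\dots,T\},$$

have nonzero values at $w$, and any two of these differ in absolute value by a factor of at least 2. In a nonempty signed sum of these values, the largest exceeds all the others together. Hence the $2^{2^T}$ sums of subfamilies of $\{E_I\}$ are distinct polynomials.

Each such sum has degree at most $Te^2$ and integer coefficients of absolute value at most $2^{T+Te^2}$. Counting these polynomials and taking logarithms gives

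$$2^T\le\binom{Te^2+M}{M}(T+Te^2+2).$$

Write $T=\theta M$. The binomial coefficient is at most $(3+3\theta e^2)^M$, so

$$\theta\le\log_2(3+3\theta e^2)+M^{-1}\log_2(2+2\theta Me^2).$$

It follows that $\theta=O(\log e)$. Q.E.D.

**Theorem 5.2.** For every $QF$ satisfying (1.2), Algorithm C finds $\xi^0$ and $x^0$ after

$$O(n(m+n)\log n+\log\kappa)$$

probes. For $L$-bit data, the number of probes is also

$$O(\log nL+\log\kappa).$$

*Proof.* The output of C4 is correct because $z_J=z$ on the interval. If $\xi^0=0$, one probe suffices, so assume $\xi^0>0$.

Call one pass through C2 and C3 a round. Let $l_i,h_i$ be the bounds after round $i$, provided the algorithm has not gone to C4. Then $0<l_i<\xi^0<h_i$, and the finite bounds are critical numbers. Every probe in C2 or C3 lies strictly between the current bounds, so the intervals $[l_i,h_i]$ are nested.

Put $R_i=h_i/l_i$ and $\delta_i=1-l_i/\xi^0$. Step C3 gives $R_{i+1}\le\sqrt{R_i}$ when $h_i<\infty$. Step C2 and Lemma 4.2 give $\delta_{i+1}\le2\kappa\delta_i^2$. The rounds fall into four consecutive groups, some of which may be empty.

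(a) $h_i=\infty$. Here $l_1\ge2$ and $l_{i+1}\ge l_i^2$, so the numbers $1/l_i$ form a chain.

(b) $4<R_i<\infty$. Put $t_i=\min\{l_i/\xi^0,\ \xi^0/h_i\}$. Then $R_i^{-1}\le t_i\le R_i^{-1/2}<1/2$, and within the group

$$t_{i-2}\le R_{i-2}^{-1/2}\le R_i^{-2}\le t_i^2 .$$

Every second $t_i$, read backwards, therefore gives a chain.

(c) $R_i\le4$ and $2\kappa\delta_i>1/2$. We have $\delta_i\le1-1/R_i\le\ln R_i$, and $\ln R_i$ is at least halved in each round. So this group has $O(1+\log\kappa)$ rounds.

(d) $R_i\le4$ and $2\kappa\delta_i\le1/2$. The numbers $2\kappa\delta_i$ form a chain.

It remains to bound the three chains. For $L$-bit data, Lemma 2.1(ii) shows that all their terms are at least $2^{-2\Lambda}$. The $T$-th term of a chain is at most $2^{-2^{T-1}}$. So each chain has at most $2+\log_2\Lambda=O(\log nL)$ terms.

For real data, append $\xi^0$ and $\omega=\xi^0/(2\kappa)$ to $w$. For each term $t$ of the three chains, one of

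$$1/t,\qquad \xi^0t,\qquad \xi^0/t,\qquad \xi^0-\omega t$$

is critical. Substitute this expression in the polynomial of Lemma 2.1(i) and clear the powers of $t$ from the denominator. The result is not identically zero in $t$, and it has total degree $O(n)$ and norm $2^{O(n\log n)}$. Lemma 5.1 now applies with $M=O(n(m+n))$ and $e=O(n^2)$. Q.E.D.

There are two special cases in which $\kappa$ disappears. The second can occur with a nonconstant linear denominator.

**Corollary 5.3.** Suppose, in addition to (1.2), that $g\ge0$ on $\mathbb R^n$, or that $g>0$ at every point of $\mathbb R^n$ where $f\ge0$. Then $QF$ can be solved with $O(n(m+n)\log n)$ probes, and with $O(\log nL)$ probes for $L$-bit data.

*Proof.* In the first case $\kappa=1$. In the second case we may assume $\xi^0>0$, after a probe at 0.

Let $\theta>0$ be the maximum of $f/g$ on the ellipsoid $\{f\ge0\}$. It is attained at an interior point $\bar x$. This point is a local maximizer of the strictly concave function $f-\theta g$, hence its unique global maximizer. So $G=\theta g-f$ is a convex quadratic that is positive except at $\bar x$. The number $\theta$ is the smallest positive zero of $z_\emptyset$, and can be computed without probes.

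Probe at $\theta$. If $\bar x\in S$, this solves the problem. Otherwise $\xi^0<\theta$, and we run Algorithm C on $f/G$. That problem satisfies (1.2) and has $\kappa=1$. Since

$$f-\eta G=(1+\eta)(f-\xi g)\qquad\text{for }\eta=\frac{\xi}{\theta-\xi},$$

its probes are probes of the original problem, and its solution is $x^0$. This proves the bound for real data.

For $L$-bit data, the proof of Lemma 2.1 also covers $\theta$, as a zero of $z_\emptyset$. The critical numbers of the new problem are the images of the old ones below $\theta$, and $d\eta/d\xi\ge1/\theta$. They therefore satisfy Lemma 2.1(ii) with $2\Lambda$ in place of $\Lambda$. This is all that the proof of Theorem 5.2 requires. Q.E.D.

## 6. Lower bounds

A *probe algorithm* is a deterministic algorithm that outputs $\xi^0$, knows $f,g,m,n,L$, and obtains information about $A,b$ only from probes. It may perform any computation between probes. Algorithms B and C are of this kind.

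Both examples below have

$$S=\{x\in\mathbb R^2\mid 1\le x_1\le X,\ x_2\le\phi(x_1)\},\qquad f(x)=x_2-\varepsilon\|x\|^2,$$

and $g$ depends only on $x_1$. The function $\phi$ is concave and piecewise linear, with one constraint for each edge, and $4\varepsilon|\phi|\le1$ on $[1,X]$. Integer data are obtained by multiplying $f$ and $g$ by $1/\varepsilon$, and the constraints by a common denominator.

Since $f$ increases with $x_2$ on $S$, the point $x=x(\xi)$ lies on the graph of $\phi$. Optimality along the graph shows that

$$\sigma=\frac{\xi g'(x_1)+2\varepsilon x_1}{1-2\varepsilon x_2}\quad\text{satisfies}\quad\begin{cases}\sigma\ge\phi'_+(x_1)&\text{if }x_1<X,\\ \sigma\le\phi'_-(x_1)&\text{if }x_1>1.\end{cases}\tag{6.1}$$

Let each probe return the basis consisting of all tight constraints. At a vertex, the answer is determined by the two constraints that meet there. Inside an edge, it is determined by that edge and its endpoints. Another problem with the same $f,g$ and the same local data gives the same answer, since the same Kuhn-Tucker conditions hold.

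**Example 6.1.** Let $g=x_1^2$, so that $\kappa=1$. For $K\ge3$ put

$$\tau=K+2,\qquad X=\tau^K,\qquad \varepsilon=\tau^{-2K-2}.$$

In problem $i$, where $1\le i\le K$, the function $\phi$ interpolates the values

$$\phi(\tau^j)=\begin{cases}j-K,&0\le j<i,\\ j,&i\le j\le K.\end{cases}$$

Its slope on $[\tau^j,\tau^{j+1}]$ lies in $(\tau^{-j-1},\tau^{-j}]$, so $\phi$ is concave. The data have $O(K\log K)$ bits. From (6.1),

$$(\xi+\varepsilon)x_1^2\ge\frac1{4\tau}\ \text{ if }x_1<X,\qquad(\xi+\varepsilon)x_1^2\le\tau\ \text{ if }x_1>1.\tag{6.2}$$

For fixed $\xi$, the values $x_1(\xi)$ in any two problems thus differ by a factor of at most $2\tau\le\tau^2$. They all lie in one interval $(\tau^j,\tau^{j+4})$. The answer to the probe is then determined by the values of $\phi$ at five or fewer consecutive nodes. These values form at most six patterns as $i$ varies, so each probe has at most six possible answers.

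In problem $i$ we have $f\ge1/2$ at the vertex above $\tau^i$. We also have $f\le K$ on $S$, and $f<0$ on the part of $S$ with $x_1\le\tau^{i-1}$. Hence

$$\tfrac12\tau^{-2i}\le\xi^0\le K\tau^{-2i+2}.\tag{6.3}$$

The problems with odd $i$ therefore have different optimal values. Every probe algorithm needs at least $\log_6(K/2)$ probes on one of them.

**Example 6.2.** Let $g=x_1$, $X=100^{K+2}$ and $\varepsilon=X^{-3}$. Choose nested intervals $I_k=[\alpha_k,\beta_k]$, $0\le k\le K$, where $I_0=[1,2]$ and $I_{k+1}$ is the second or the fourth fifth of $I_k$. Define

$$\phi(t)=\min_{0\le k\le K}\ \min\{\alpha_kt+100^{K+1-k},\ \ \beta_kt+\beta_k^2-6\beta_k\}.$$

The slopes are ordered as $\alpha_0<\dots<\alpha_K<\beta_K<\dots<\beta_0$. Lines with consecutive slopes meet at the following abscissas.

| Slopes | Abscissa |
|---|---|
| $\alpha_k,\ \alpha_{k+1}$ | between $33\cdot100^{K-k}5^{k+1}$ and $99\cdot100^{K-k}5^{k+1}$ |
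| $\alpha_K,\ \beta_K$ | between $105\cdot5^K$ and $108\cdot5^K$ |
| $\beta_{k+1},\ \beta_k$ | $6-\beta_k-\beta_{k+1}\in(2,4)$ |

These abscissas lie in $(1,X)$ and decrease strictly as the slopes increase. So every line gives an edge. On the graph we have $|x_2|\le2X$ and $\varepsilon\|x\|^2\le5/X$.

The line of slope $\beta_K$ has a negative intercept, so $\xi^0<\beta_K$. At the vertex $x$ between the slopes $\alpha_K$ and $\beta_K$,

$$f(x)/g(x)=\alpha_K+(100-\varepsilon\|x\|^2)/x_1>\alpha_K .$$

Thus $\xi^0\in I_K$, and different choices of $I_K$ give different optimal values. The data have $O(K)$ bits. Since $f(x^0)\ge1$ and $f^*=1/(4\varepsilon)$, we also have $\log\kappa=O(K)$.

In (6.1), $|\sigma-\xi|\le28X^{-2}<5^{-K}$ if $\xi\le3$, and $\sigma>2$ if $\xi>3$. Suppose that $\xi\notin I_k$, where $k<K$. Then $\sigma<\alpha_{k+1}$ or $\sigma>\beta_{k+1}$. By (6.1), $x(\xi)$ lies on an edge of slope $\alpha_j$ or $\beta_j$ with $j\le k$. The answer to the probe therefore depends only on $I_0,\dots,I_{k+1}$.

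An adversary who has fixed $I_{k-1}$ can answer a probe at $\xi$ by choosing an $I_k$ that does not contain $\xi$, and then either $I_{k+1}$. After fewer than $K/2$ probes, $I_K$ is still undetermined. So every probe algorithm needs at least $K/2$ probes on one of these problems.

**Theorem 6.3.** There is a constant $c>0$ with the following property. Let $n\ge2$, let $L$ be sufficiently large, and let $1\le\bar\kappa\le2^L$. Every probe algorithm makes at least

$$c(\log L+\log\bar\kappa)$$

probes on some $QF$ with $n$ variables, $O(L)$ constraints, $L$-bit data and $\kappa\le\bar\kappa$.

*Proof.* Example 6.1 with $K$ of order $L/\log L$ gives $\Omega(\log L)$. This suffices if $\log\bar\kappa$ is bounded by an absolute constant. Otherwise Example 6.2, with $K$ a small multiple of $\log\bar\kappa$, gives $\Omega(\log\bar\kappa)$, and we take the larger of the two bounds. For $n>2$, add variables that occur only in the term $-\varepsilon\|x\|^2$. Q.E.D.

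Thus, when $n$ is bounded by a polynomial in $L$ and $\kappa\le2^L$, the second bound of Theorem 5.2 is optimal among probe algorithms up to a constant factor. Finally, we show that Step C3 cannot be omitted.

**Theorem 6.4.** There are problems with $n=2$, $L$-bit data and $\kappa=1$ on which Algorithm B, started at $\xi=0$, makes $\Omega(L/\log L)$ probes.

*Proof.* Take problem $i=1$ of Example 6.1. By (6.2) and (6.3), $x_1(0)=\tau^K$ and $x_1(\xi^0)\le\tau^2$.

On the interval of one basis, $x(\xi)$ stays on one edge, so $x_1$ falls by a factor of at most $\tau$. Suppose a Dinkelbach step is taken from a point with $x_1=t$. The next parameter satisfies $\xi\le K/t^2$, so $\xi+\varepsilon\le\tau/t^2$. By (6.2), the new value of $x_1$ is at least $t/(2\tau)$.

Each iteration therefore divides $x_1$ by at most $2\tau^2\le\tau^3$. At least $(K-2)/3$ iterations are needed, while $L=O(K\log K)$. Q.E.D.

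On the same problems, Algorithm C makes $O(\log L)$ probes.

## References

[1] A. Beck, First-Order Methods in Optimization, SIAM, 2017.

[2] R. Chandrasekaran and A. Tamir, Optimization problems with algebraic solutions: quadratic fractional programs and ratio games, Mathematical Programming, 30 (1984), pp. 326-339.

[3] D. Dadush, Z. K. Koh, B. Natura and L. A. Végh, An accelerated Newton-Dinkelbach method and its application to two variables per inequality systems, arXiv:2004.08634.

[4] W. Dinkelbach, On nonlinear fractional programming, Management Science, 13 (1967), pp. 492-498.

[5] T. Ibaraki, Parametric approaches to fractional programs, Mathematical Programming, 26 (1983), pp. 345-362.

[6] T. Ibaraki, H. Ishii, J. Iwase, T. Hasegawa and H. Mine, Algorithms for quadratic fractional programming problems, Journal of the Operations Research Society of Japan, 19, No. 2 (1976).

[7] R. Jagannathan, On some properties of programming problems in parametric form pertaining to fractional programming, Management Science, 12 (1966), pp. 609-615.

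[8] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).

[9] K. Mahler, An inequality for the discriminant of a polynomial, Michigan Mathematical Journal, 11 (1964), pp. 257-262.

[10] T. Radzik, Fractional combinatorial optimization, in Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 1998, pp. 429-478.

[11] K. Ritter, Ein Verfahren zur Lösung parameterabhängiger, nichtlinearer Maximum-Probleme, Unternehmensforschung, 6 (1962), pp. 149-166.

[12] S. Schaible, Fractional programming II: On Dinkelbach's algorithm, Management Science, 22 (1976), pp. 868-873.

[13] Y. Ye, Combining binary search and Newton's method to compute real roots for a class of real functions, Journal of Complexity, 10 (1994), pp. 271-280.
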